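# SHARP AVERAGE-CASE AND RANK-ONE WORST-CASE BOUNDS FOR PARAMETRIC QUADRATIC FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider maximizing $f(x)/g(x)$ subject to $m$ linear inequalities in $n$ variables, where $f$ is a strictly concave quadratic and $g$ is a convex quadratic. Ibaraki, Ishii, Iwase, Hasegawa and Mine gave a parametric algorithm for this problem. They observed that it can return to a basis, and proved it finite by counting zeros of polynomials.

Two results on this count are obtained for nondegenerate problems.

(i) The count is exact on average. For every system of constraints in general position, we construct an objective for which all the polynomials simultaneously have as many positive zeros as their degrees allow. This determines the largest possible mean number of iterations when the directions of the inequalities are chosen at random. For $m=n$ it is $1+n(n+1)/2$, against at most $1+n$ for a linear denominator.

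(ii) The count is not exact in the worst case. If $g$ depends on at most two linear forms, for instance if its Hessian has rank one, a run which uses $\nu$ distinct bases has at most $2\nu-1$ iterations. For $n>m$ the worst case in this class is exactly $2^{m+1}-1$.

## 1. Introduction

The subject of this paper is the problem

$$QF:\quad \text{maximize } f(x)/g(x)\quad\text{subject to } x\in S=\{x\mid Ax\le b\}, \tag{1.1}$$

$$f(x)=\tfrac12x^tCx+r^tx+s,\qquad g(x)=\tfrac12x^tDx+p^tx+q .$$

Here $A$ is $m\times n$, $C$ is symmetric negative definite and $D$ is symmetric positive semidefinite. It is required that $g>0$ on $S$ and that $f\ge0$ somewhere on $S$. By Jagannathan [10] and Dinkelbach [5], the maximum ratio is the number $\xi$ at which the optimal value of

$$Q(\xi):\quad\text{maximize } f(x)-\xi g(x)\quad\text{subject to } x\in S \tag{1.2}$$

is zero.

Algorithm A of Ibaraki, Ishii, Iwase, Hasegawa and Mine [9] raises $\xi$ from $0$ to this number. It spends one iteration on each interval in which the optimal basis of $Q(\xi)$ is constant. When $D=0$ no basis occurs twice, and the experiments in [9] took 25 to 30 iterations for $m=n=50$. When $D\ne0$ a basis may recur. Refining work of Ritter [13], it is shown in [9] that the multipliers and slacks of a basis with $k$ active constraints have numerators of degrees at most $n-k+1$ and $n-k$ in $\xi$. Such a basis therefore occurs at most

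$$N(k)=k\left\lceil \tfrac{n-k+2}{2}\right\rceil+(m-k)\left\lceil \tfrac{n-k+1}{2}\right\rceil-(m-1) \tag{1.3}$$

times.

Much more is known for a parameter which does not enter the Hessian. Exponential examples are due to Murty [12], Fathi [6], and Gärtner, Jaggi and Maria [7]. Mairal and Yu [11] found the exact worst case for the Lasso path. Adler [1] and Haimovich [8] proved that a parametric linear program needs only linearly many pivots on average when the directions of the inequalities are random. In a similar model, Adler and Megiddo [2] obtained quadratic upper and lower bounds for a lexicographic simplex method. None of these results deals with the recurrence of bases.

Our bounds are expressed through the *dimension of the denominator*,

$$\delta=\operatorname{rank}\,[\,D\ \ p\,]. \tag{1.4}$$

This is the least number of linear forms in which $g$ can be written. Thus $D=0$ gives $\delta\le1$, and $\operatorname{rank}D=1$ gives $\delta\le2$.

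Section 2 states the nondegeneracy assumptions used throughout. Section 3 determines the largest average number of iterations for all $m$, $n$ and $\delta$. The averaging argument is that of Adler and Haimovich, which Dedieu, Malajovich and Shub [4] also combined with a degree bound in their study of the central path. The new part is an objective which attains the bound for any prescribed constraints. Sections 4 and 5 determine the worst case for $\delta=2$ and $n>m$. The worst case for $\delta\ge3$ is not settled here.

## 2. Basis changes in Algorithm A

Let $a_i^t$ be the $i$-th row of $A$, and put $H(\xi)=\xi D-C$. This matrix is positive definite for $\xi\ge0$. We always assume that the system $Ax\le b$ is *simple*: the constraints which hold with equality at any one point of $\mathbb R^n$ have linearly independent rows. For given $A$, this holds for almost every $b$.

A *basis* is a set $J\subseteq\{1,\dots,m\}$ whose rows $A_J$ are independent. Let $x^J(\xi)$ maximize $f-\xi g$ on $F_J=\{x\mid A_Jx=b_J\}$. Its multipliers $u^J(\xi)$ are determined by

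$$r-\xi p-H(\xi)x^J=A_J^tu^J. \tag{2.1}$$

The *basic variables* are

$$v_i^J=u_i^J\quad(i\in J),\qquad v_i^J=b_i-a_i^tx^J\quad(i\notin J).$$

The basis is *feasible* at $\xi$ if all of them are nonnegative. In that case $x^J(\xi)$ solves $Q(\xi)$. Apart from the sign of $u$, these are the notions of [9].

A pair $(J,i)$, with $J$ a basis and $i\in J$, is called a *wall*. Its *zeros* are the zeros of $v_i^J$ in $(0,\infty)$.

**Lemma 2.1.** Let $(J,i)$ be a wall and $J'=J\setminus\{i\}$. Then $v_i^{J'}=-\omega v_i^J$, where $\omega>0$ depends only on the wall, $A$ and $H(\xi)$. At a zero of the wall, $x^J=x^{J'}$.

*Proof.* Let the columns of $Z$ form a basis of the null space of $A_{J'}$, and put $W=Z(Z^tHZ)^{-1}Z^t$. Subtracting the equations (2.1) for $J$ and $J'$ and multiplying by $Z^t$, we get $x^J=x^{J'}-u_i^JWa_i$. Multiplication by $a_i^t$ gives the first assertion with $\omega=a_i^tWa_i$, which is positive since $Z^ta_i\ne0$. Q.E.D.

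The next lemma is the degree count of [9], with $\delta$ taken into account.

**Lemma 2.2.** Let $x(\xi)$ maximize $f-\xi g$ on an affine subspace of dimension $l$, and let $\psi$ be an affine function. Then $\psi(x(\xi))$ vanishes identically or has at most $d=\min\{\delta,l\}$ zeros in $[0,\infty)$.

*Proof.* Choose affine coordinates $y$ on the subspace in which $f=\text{const}-\frac12\|y\|^2$. After a rotation,

$$g=\text{const}+\sum_{j\le d}\left(\tfrac12\lambda_jy_j^2+\pi_jy_j\right),\qquad\lambda_j\ge0 .$$

The maximizer has $y_j=-\xi\pi_j/(1+\xi\lambda_j)$ for $j\le d$ and $y_j=0$ for $j>d$. Hence $\psi(x(\xi))\prod_{j\le d}(1+\xi\lambda_j)$ is a polynomial of degree at most $d$. Q.E.D.

The problem is called *nondegenerate* if the following hold for every basis:

- no basic variable vanishes at $\xi=0$;
- no two basic variables vanish at the same $\xi>0$;
- all positive zeros of basic variables are simple.

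**Lemma 2.3.** If all the other data are fixed, the problem is nondegenerate for almost every $r$.

*Proof.* Fix $J$ and consider $\Phi(\xi,x,u)=\xi p+H(\xi)x+A_J^tu$ on the $(n+1)$-dimensional space $\mathbb R\times F_J\times\mathbb R^J$. Equation (2.1) reads $\Phi=r$, and each basic variable is an affine function of $(x,u)$.

By simplicity, each of the sets $\{v_i=0,\ \xi=0\}$ and $\{v_i=v_j=0\}$, $i\ne j$, is empty or has dimension $n-1$. Their images under $\Phi$ have measure zero.

At a multiple zero of $v_i^J$, the curve $(\xi,x^J(\xi),u^J(\xi))$ is tangent to the hyperplane $\{v_i=0\}$. Since $\Phi$ is constant on this curve, $r$ is a critical value of the restriction of $\Phi$ to the hyperplane. These values have measure zero by Sard's theorem. Q.E.D.

Now let the problem be nondegenerate and $S\neq\emptyset$. For given $\xi$, the set $J$ of all constraints active at the solution of $Q(\xi)$ is a feasible basis. Any other feasible basis arises from $J$ by deleting indices whose multipliers are zero. There are thus two possibilities.

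1. $J$ is the only feasible basis, and all its basic variables are positive.
2. $\xi$ is a zero of a wall $(J,i)$, and the feasible bases are $J$ and $J\setminus\{i\}$. By Lemma 2.1, one of them is feasible just before $\xi$ and the other just after. Such a $\xi$ is called a *breakpoint*.

By Lemmas 2.1 and 2.2, a wall with $|J|=k$ has at most

$$d_k=\min\{\delta,\ n-k+1\} \tag{2.2}$$

zeros. The breakpoints therefore cut $[0,\infty)$ into a finite number $T$ of intervals, with bases $J_1,\dots,J_T$. If $\beta_k$ denotes the number of bases of size $k$, then

$$T\le1+\sum_k k\,d_k\,\beta_k\le 1+\delta\, m\,2^{m-1}. \tag{2.3}$$

**Remark 2.1.** Algorithm A, started at $\xi=0$, performs at most $T$ iterations. The constant $s$ has no effect on the bases. If $s$ is large, the optimal value of $Q(\xi)$ is positive at every breakpoint, and the algorithm performs exactly $T$ iterations. We therefore study $T$, which is defined whether or not $g>0$ on $S$. All our examples have $g\ge1$ on $S$.

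## 3. Average behavior of Algorithm A

For $\sigma\in\{1,-1\}^m$, let

$$S_\sigma=\{x\mid \sigma_ia_i^tx\le\sigma_ib_i,\ i=1,\dots,m\}.$$

Passing from $S$ to $S_\sigma$ replaces $v_i^J$ by $\sigma_iv_i^J$, so it preserves nondegeneracy. Let $T_\sigma$ be the number of intervals for $S_\sigma$. Let $\bar T$ be the mean of $T_\sigma$ over those $\sigma$ for which $S_\sigma\ne\emptyset$.

Our aim is to give every wall its full number of zeros. There may be exponentially many walls, while the objective has only $O(n^2)$ coefficients. The first case of interest is the following.

**Example 3.1.** Let

$$f=-\tfrac12(x_1^2+8x_1x_2+17x_2^2)-2x_1-3x_2+s,\qquad g=1+\tfrac12(x_1-1)^2+\tfrac12(x_2-1)^2,$$

and let the constraints be bounded by the lines $5x_2+x_1=0$ and $5x_2-x_1=0$. With $\Delta=\xi^2+18\xi+1$, the unconstrained maximizer satisfies

$$5x_2+x_1=(6\xi^2-19\xi+3)/\Delta,\qquad 5x_2-x_1=(4\xi^2-41\xi+47)/\Delta .$$

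Each numerator has two positive zeros. The maximizers on the two lines pass through the origin at $\xi=7/4$ and $\xi=13/6$. The four walls thus have six zeros, as many as (2.2) permits. By the next lemma, $\bar T=4$.

**Lemma 3.1.** If the walls of a nondegenerate problem have $\zeta$ zeros in total, then $\bar T=1+2\zeta/\sum_k\beta_k$.

*Proof.* At $\xi=0$, each basis is feasible for exactly one $\sigma$, and each nonempty $S_\sigma$ has exactly one feasible basis. So $\sum_k\beta_k$ of the sets $S_\sigma$ are nonempty.

A zero $\xi$ of $(J,i)$ gives a change between $J$ and $J\setminus\{i\}$ for $S_\sigma$ if and only if $\sigma_jv_j^J(\xi)>0$ for all $j\ne i$. This holds for exactly two vectors $\sigma$. Hence $\sum_\sigma(T_\sigma-1)=2\zeta$. Q.E.D.

The construction has two steps. We first treat the single chain of subspaces

$$L_l=\{y\in\mathbb R^n\mid y_j=0\text{ for } j>l\},\qquad l=0,1,\dots,n .$$

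We then rescale the variables so that every $F_J$ is close to a member of this chain. A function is said to *alternate $d$ times* if it takes nonzero values of alternating signs at $d+1$ increasing points of $(0,\infty)$.

**Lemma 3.2.** Let $1\le\delta\le n$. There are functions

$$f_*(y)=-\tfrac12y^tGy+\gamma^ty,\qquad g_*(y)=1+\tfrac12\sum_{j\le\delta}(y_j-\mu_j)^2,$$

with $G$ symmetric positive definite, which have the following property. Let $y^{(l)}(\xi)$ maximize $f_*-\xi g_*$ on $L_l$, and let $\phi_l(\xi)$ be its $l$-th coordinate. Then $\phi_l$ alternates $\min\{\delta,l\}$ times, for $l=1,\dots,n$.

*Proof.* Put $\mu_l=0$ for $l>\delta$. The point $y^{(l)}$ depends only on coefficients whose indices are at most $l$, so we may choose these by induction on $l$. The derivative of $f_*-\xi g_*$ with respect to $y_l$, taken at $y^{(l-1)}(\xi)$, is

$$\chi_l(\xi)=\gamma_l+\mu_l\xi-\sum_{j<l}G_{lj}\,y_j^{(l-1)}(\xi). \tag{3.1}$$

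The entry $G_{ll}$ does not occur here. We choose it last, large enough to make the leading $l\times l$ block of $G$ positive definite. Elimination of $y_1,\dots,y_{l-1}$ then shows that $\phi_l$ is $\chi_l$ divided by a positive Schur complement. It suffices to make $\chi_l$ alternate.

If $l>\delta$, choose the coefficients so that $\chi_l=\phi_{l-1}$.

Let $l\le\delta$. We claim that the functions $1,y_1^{(l-1)},\dots,y_{l-1}^{(l-1)}$ are linearly independent on $(0,\infty)$. This is clear for $l=1$. If it failed for some $l\ge2$, the curve $y^{(l-1)}$ would lie in an affine subspace of $L_{l-1}$ of dimension $l-2$. It would then be the maximizer on that subspace too. By Lemma 2.2, $\phi_{l-1}$ could not alternate $l-1$ times, contrary to the induction hypothesis.

These functions are also bounded. Indeed, optimality gives $g_*(y^{(l-1)}(\xi))\le g_*(y^{(l-1)}(0))$, and $g_*$ has bounded level sets on $L_{l-1}$. Adjoining the function $\xi$ therefore gives $l+1$ independent functions. There are $l+1$ points at which the matrix of their values is nonsingular. The $l+1$ coefficients in (3.1) can then be chosen so that $\chi_l$ takes the values $1,-1,1,\dots$ at these points. Q.E.D.

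**Theorem 3.3.** Let $Ax\le b$ be any simple system, and let $1\le\delta\le n$. Every nondegenerate problem with these constraints and a denominator of dimension at most $\delta$ satisfies

$$\bar T\ \le\ 1+\frac{2\sum_k k\,\min\{\delta,\,n-k+1\}\,\beta_k}{\sum_k\beta_k}. \tag{3.2}$$

There is a nondegenerate problem with these constraints, with a denominator of dimension $\delta$ and $g\ge1$ on $\mathbb R^n$, in which every wall $(J,i)$ has exactly $d_{|J|}$ zeros. For this problem (3.2) is an equality, and Algorithm A performs exactly $T_\sigma$ iterations on every nonempty $S_\sigma$.

*Proof.* The inequality follows from Lemma 3.1 and (2.2).

After a generic linear change of variables, we may assume that the last $|J|$ columns of $A_J$ form a nonsingular matrix for every basis $J$. For $\varepsilon>0$ put

$$y_j=\varepsilon^jx_j\quad(j=1,\dots,n),\qquad f(x)=f_*(y),\qquad g(x)=g_*(y). \tag{3.3}$$

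Let $I$ be a basis and $l=n-|I|$. Then $F_I$ is given by equations $x_j=\alpha^I_{j0}+\sum_{h=1}^l\alpha^I_{jh}x_h$ for $j>l$. In the coordinates $y$ they become

$$y_j=\varepsilon^j\alpha^I_{j0}+\sum_{h=1}^{l}\varepsilon^{j-h}\alpha^I_{jh}\,y_h\qquad(j>l). \tag{3.4}$$

All the coefficients on the right tend to zero with $\varepsilon$. Thus the restriction of $f-\xi g$ to $F_I$, written in $y_1,\dots,y_l$, tends coefficientwise to the restriction of $f_*-\xi g_*$ to $L_l$. The latter is strictly concave. Hence, for each fixed $\xi$, the point $x^I(\xi)$, expressed in the coordinates $y$, tends to $y^{(l)}(\xi)$.

Now let $(J,i)$ be a wall, and put $I=J\setminus\{i\}$ and $l=n-|J|+1$. The affine function

$$\psi=y_l-\varepsilon^l\alpha^J_{l0}-\sum_{h=1}^{l-1}\varepsilon^{l-h}\alpha^J_{lh}\,y_h$$

vanishes on $F_J$ by (3.4). It is not constant on $F_I$, where $y_1,\dots,y_l$ are free. Since $F_J$ is a hyperplane of $F_I$, the function $\psi$ agrees on $F_I$ with a nonzero constant multiple of $b_i-a_i^tx$. Its value at $x^I(\xi)$ tends to $\phi_l(\xi)$ as $\varepsilon\to0$.

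By Lemma 3.2, $v_i^I$ therefore alternates $\min\{\delta,l\}=d_{|J|}$ times when $\varepsilon$ is small. So does $v_i^J$, by Lemma 2.1. One $\varepsilon$ serves for all walls, since they are finite in number.

These alternations are finitely many strict inequalities. They survive a small change of $r$, which makes the problem nondegenerate by Lemma 2.3. Every wall now has at least $d_{|J|}$ zeros, and by (2.2) exactly that many. Finally take $s$ large, as in Remark 2.1. Q.E.D.

When $\delta=n$ and $A$ is generic, the theorem says that the degrees $n-k+1$ and $n-k$ of [9] are attained by positive zeros, for every basic variable of every basis of one problem.

**Corollary 3.4.** Let $A$ have rank $m\le n$. The largest value of $\bar T$ over nondegenerate problems is $1+m$ for $\delta=1$, and

$$1+\tfrac12\,m(2n-m+1)$$

for $\delta=n$. In particular, it is $1+n(n+1)/2$ for $m=n=\delta$.

*Proof.* Here $\beta_k=\binom mk$. With these weights, $k$ has mean $m/2$ and $k^2$ has mean $m(m+1)/4$. Q.E.D.

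For random constraints, the objective can be fixed before the constraints are drawn.

**Corollary 3.5.** Let $(A,b)$ have a density which is invariant under sign changes of the rows $(a_i^t,b_i)$. For example, the entries may be independent standard normal variables. Consider fixed objectives with denominators of dimension at most $\delta$ for which the problem is almost surely nondegenerate. The supremum of $E[\,T\mid S\ne\emptyset\,]$ over these objectives is the right side of (3.2), with $\beta_k=\binom mk$ for $0\le k\le n$.

*Proof.* Almost surely the system is simple and has these values of $\beta_k$. By sign invariance, $E[\,T\mid S\ne\emptyset\,]=E[\bar T]$. This gives the upper bound.

Almost surely no preliminary change of variables is needed in the proof of Theorem 3.3. So the objective (3.3) has the required alternations for all sufficiently small $\varepsilon$. Given $\rho>0$, fix an $\varepsilon$ for which they hold with probability above $1-\rho$. For all $r$ sufficiently near the linear coefficient of this objective, they hold with probability above $1-2\rho$. By Lemma 2.3 and Fubini's theorem, one of these $r$ makes the problem almost surely nondegenerate. Let $\rho\to0$. Q.E.D.

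**Remark 3.1.** For generic constraints and $\delta=n$, the right side of (3.2) is $1+2E[k(n-k+1)]$. Here $k$ is binomial with parameters $m$ and $1/2$, conditioned on $k\le n$. The usual binomial estimates give three regimes as $n\to\infty$.

| Number of constraints | Largest average, asymptotically |
|---|---|
| $m/n\to\lambda$, $0<\lambda<2$ | $\lambda(1-\lambda/2)\,n^2$ |
| $m=2n$ | $2n^{3/2}/\sqrt\pi$ |
| $m/n\to\lambda>2$ | $2n(\lambda-1)/(\lambda-2)$ |

**Remark 3.2.** The objective (3.3) is badly scaled, and nothing is claimed for well-conditioned data. However, for $\delta=n$ its two Hessians can be made almost proportional. At each step of Lemma 3.2, multiply the coefficients in (3.1) by a small positive number and take $G_{ll}=1$. The eigenvalues of $-D^{-1}C$ are then as close to $1$ as desired. If $D=-C$ exactly, on the other hand, all $\lambda_j$ in Lemma 2.2 are equal, and each wall has at most one zero.

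## 4. Denominators of dimension one and two

Section 3 shows that the zeros counted in (2.3) can all exist. This section shows that, for $\delta\le2$ and large $m$, a single polyhedron cannot use nearly as many as $\delta m2^{m-1}$ of them. The improvement cannot be obtained one basis at a time.

**Example 4.1.** Let $f=x_1+x_2-\frac12x_1^2-x_2^2+s$ and $g=1+\frac12(x_1^2+x_2^2)$. The unconstrained maximizer $(1/(1+\xi),\,1/(2+\xi))$ runs on a conic. Let the $i$-th constraint cut off its arc $2i-1<\xi<2i$. The empty basis is then feasible on $m+1$ separate intervals, which is the value $N(0)$ of (1.3). A small perturbation makes the example simple and nondegenerate.

Assume now that $\delta\le2$, that $S\ne\emptyset$, and that the problem is nondegenerate. Write

$$g(x)=\hat g(V^tx),\qquad \hat g(w)=\tfrac12w^t\hat Dw+\hat p^tw+q,$$

where $V$ is $n\times2$ and $\hat D$ is positive semidefinite. If $\delta\le1$, we take $\hat g$ independent of $w_2$. For $\eta\in\mathbb R^2$, consider

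$$P(\eta):\quad\text{maximize } f(x)-\eta^tV^tx\quad\text{subject to }x\in S .$$

The basic solution $\hat x^J(\eta)$ and the basic variables $\hat v_i^J(\eta)$ of this problem are affine in $\eta$. The *cells*

$$R_J=\{\eta\mid \hat v_i^J(\eta)>0\text{ for all }i\}$$

are therefore convex. They are pairwise disjoint, because for $\eta\in R_J$ the solution of $P(\eta)$ has active set exactly $J$.

Put $\eta_J(\xi)=\xi\,\nabla\hat g(V^tx^J(\xi))$. Comparison of the stationarity conditions gives

$$x^J(\xi)=\hat x^J(\eta_J(\xi)),\qquad v_i^J(\xi)=\hat v_i^J(\eta_J(\xi)). \tag{4.1}$$

Similarly, let $x(\xi)$ solve $Q(\xi)$ and put $\Gamma(\xi)=\xi\,\nabla\hat g(V^tx(\xi))$. Then $x(\xi)$ solves $P(\Gamma(\xi))$. The plane curve $\Gamma$ is continuous. In the interior of an interval with basis $J$, it coincides with $\eta_J$ and lies in $R_J$.

**Lemma 4.1.** Each of the curves $\Gamma$ and $\eta_J$ is injective or identically zero. Moreover, each basis has a *type* $\tau_J\in\{1,0,-1\}$ with the following properties.

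(a) For $\xi_1<\xi_2<\xi_3$, the triple $\eta_J(\xi_1),\eta_J(\xi_2),\eta_J(\xi_3)$ has orientation $\tau_J$, where $0$ means collinear.

(b) For $\xi_1\ne\xi_2$, the determinant $\det[\,\eta_J'(\xi_1),\ \eta_J(\xi_2)-\eta_J(\xi_1)\,]$ has sign $\tau_J$.

*Proof.* Suppose that $\Gamma(\xi_1)=\Gamma(\xi_2)$ with $\xi_1\ne\xi_2$. Since $P(\eta)$ has a unique solution, $x(\xi_1)$ and $x(\xi_2)$ are the same point $\bar x$. Hence $\nabla\hat g(V^t\bar x)=0$. Thus $\bar x$ minimizes $g$ and also solves $P(0)$. It solves every $Q(\xi)$, and $\Gamma\equiv0$. The same argument on $F_J$ applies to $\eta_J$.

As in Lemma 2.1, we have $V^t\hat x^J(\eta)=w_J-W_J\eta$ with $W_J$ symmetric positive semidefinite. Therefore

$$(I+\xi\hat DW_J)\,\eta_J(\xi)=\xi(\hat Dw_J+\hat p).$$

The eigenvalues of $\hat DW_J$ are nonnegative, so $\Delta_J(\xi)=\det(I+\xi\hat DW_J)>0$. By Cramer's rule there is a constant $3\times3$ matrix $M_J$ with

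$$\Delta_J(\xi)\begin{pmatrix}1\\ \eta_J(\xi)\end{pmatrix}=M_J\,(1,\xi,\xi^2)^t .$$

Let $\tau_J$ be the sign of $\det M_J$. Then (a) follows from the Vandermonde determinant. The determinant in (b) equals

$$\frac{(\xi_2-\xi_1)^2\det M_J}{\Delta_J(\xi_1)^2\,\Delta_J(\xi_2)} .$$

Q.E.D.

**Lemma 4.2.** If the basis $J=J_j$ occurs again later, then $\tau_J\ne0$, and the next basis $J'=J_{j+1}$ has the same type as $J$.

*Proof.* Let $J$ and $J'$ differ in the index $i$, and let $\xi_1$ be the breakpoint between them. The function $v_i^J$ is positive just before $\xi_1$, negative just after it, and positive again when $J$ recurs. Hence it has a further zero $\xi_3>\xi_1$, and $v_i^J(\xi_2)<0$ for some $\xi_2$ between $\xi_1$ and $\xi_3$.

If $\tau_J=0$, then $\eta_J$ is constant or moves injectively along a line. By (4.1), $v_i^J$ would be monotone. So $\tau_J\ne0$.

By Lemma 2.1, the curves $\eta_J$ and $\eta_{J'}$ agree at $\xi_1$ and at $\xi_3$. These two points are distinct and lie on the line $\hat v_i^J=0$. Lemma 2.1 also gives $v_i^{J'}(\xi_2)>0$. Applied to $P(\eta)$, it shows that $\hat v_i^{J'}$ is a negative multiple of $\hat v_i^J$. By (4.1), $\hat v_i^J$ is therefore negative at both $\eta_J(\xi_2)$ and $\eta_{J'}(\xi_2)$. These points lie on the same side of the line, so the two triples in Lemma 4.1(a) have the same orientation. Q.E.D.

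**Lemma 4.3.** The sequence $J_1,\dots,J_T$ has no subsequence $J,J',J,J'$ with $J\ne J'$ and $\tau_J=\tau_{J'}$.

*Proof.* Suppose that it has one. By Lemma 4.2 the common type is not zero. We take it to be $1$; otherwise exchange left and right below. Choose $\xi_1<\xi_2<\xi_3<\xi_4$ in the interiors of the four intervals, and put $P_j=\Gamma(\xi_j)$. Since $\Gamma$ meets two disjoint cells, it is not identically zero, and so it is injective.

The chord $P_1P_3$ lies in $R_J$ and the chord $P_2P_4$ lies in $R_{J'}$, so they are disjoint. If $\Gamma(\xi)\in R_J$, then $x(\xi)$ has active set $J$, and hence $\Gamma(\xi)=\eta_J(\xi)$. No three points of $\eta_J$ are collinear. Thus $P_1P_3$ meets $\Gamma$ only at its ends, and the same holds for $P_2P_4$. By Lemma 4.1(b), each chord leaves $\Gamma$ strictly to the left at both of its ends.

Follow $\Gamma$ from $P_1$ to $P_3$, and return along the chord. This gives an oriented simple closed curve $\Lambda$, made of finitely many segments and conic arcs. Its left and right sides are the two components of its complement.

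The chord $P_2P_4$ starts to the left of $\Lambda$ and does not meet it again. So $P_4$ is on the left. At $P_3$, however, $\Lambda$ turns strictly to the left while $\Gamma$ continues smoothly. So $\Gamma$ passes to the right of $\Lambda$, and it never meets $\Lambda$ again. This puts $P_4$ on the right, a contradiction. Q.E.D.

**Theorem 4.4.** Let the problem be nondegenerate, and let $\nu$ be the number of distinct bases among $J_1,\dots,J_T$. If $\delta\le1$, then $T=\nu$. If $\delta=2$, then

$$T\le2\nu-1\le2^{m+1}-1. \tag{4.2}$$

*Proof.* If $\delta\le1$, the second coordinate of every $\eta_J$ is zero. All types are then zero, and no basis recurs by Lemma 4.2.

Let $\delta=2$, and split the sequence into three subsequences according to type. By Lemma 4.2, no subsequence has two equal neighboring terms. By Lemma 4.3, none contains a pattern $J,J',J,J'$ with $J\neq J'$. A nonempty sequence on $\nu'$ symbols with these two properties has length at most $2\nu'-1$ (Davenport and Schinzel [3]). Summing over the types which occur gives (4.2). Q.E.D.

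The first assertion contains Theorem 4.1 of [9] in the nondegenerate case. The second says that the bases used occur less than twice on average, although one of them may occur $m+1$ times.

## 5. Worst-case examples

The following construction starts from the triangular system of Murty [12], in which a line passes through all $2^m$ bases. Symmetric examples for $\delta=1$ go back to Fathi [6]. Here the quadratic part of the denominator is used to traverse the line repeatedly.

**Theorem 5.1.** Let $m\ge1$, $\delta\ge1$ and $n\ge m+\delta-1$, and let $A$ have rank $m$. For every $b$ there is a nondegenerate problem $QF$, with a denominator of dimension $\delta$, on which Algorithm A uses all $2^m$ bases and performs at least $\delta(2^m-1)+1$ iterations.

*Proof.* After an affine change of variables, $S=\{(z,y)\mid y\ge0\}$ with $y\in\mathbb R^m$. We may assume that $z\in\mathbb R^{\delta-1}$, since any further variable can be given a term $-z_j^2$ in $f$ alone.

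For a real number $\theta$, define

$$h_1=\theta,\qquad h_{i+1}=2^{-i}-|h_i|\quad(i<m).$$

Every sign vector $\sigma$ occurs as the sign vector of $(h_1,\dots,h_m)$ for some $\theta\in(-1,1)$. To see this, put $h_m=\sigma_m2^{-m}$ and $h_i=\sigma_i(2^{-i}-h_{i+1})$. By downward induction, $0<\sigma_ih_i<2^{1-i}$. Fix one such $\theta$ for each $\sigma$, and call these $2^m$ numbers *marked*. With $y_i=\max\{h_i,0\}$, the recursion is equivalent to

$$h_i=\theta+1-2^{1-i}-2\sum_{j<i}y_j . \tag{5.1}$$

Next put

$$\theta(\xi)=-\kappa\,\frac{\prod_{j=1}^{\delta}(\xi-j)}{\prod_{j=1}^{\delta-1}(\xi+j)}=\alpha_0-\kappa\xi+\sum_{j=1}^{\delta-1}\frac{\alpha_j}{j+\xi},$$

where the $\alpha_j$ are defined by partial fractions. Choose $\kappa>0$ so large that $|\theta(\xi)|>1$ at $\xi=\frac12,\frac32,\dots,\delta+\frac12$. The signs at these points alternate, so $\theta(\xi)$ traverses $[-1,1]$ at least $\delta$ times. Hence there are $\delta(2^m-1)+1$ increasing *test points* at which $\theta(\xi)$ is marked, with different values at consecutive test points and with all marked values occurring.

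For $\varepsilon>0$ define

$$f=s+\sum_{j=1}^{\delta-1}\Big(z_j-\frac j2z_j^2\Big)+\sum_{i=1}^m\varepsilon^iy_i\Big(\alpha_0+\sum_{j=1}^{\delta-1}\alpha_jz_j+1-2^{1-i}-2\sum_{j<i}y_j-\frac12y_i\Big),$$

$$g=1+\frac12\sum_{j=1}^{\delta-1}z_j^2+\kappa\sum_{i=1}^m\varepsilon^iy_i .$$

The denominator has dimension $\delta$, and $g\ge1$ on $S$. In the variables $z_j$ and $\varepsilon^{i/2}y_i$, the Hessian of $f$ tends to a negative definite diagonal matrix as $\varepsilon\to0$. So $f$ is strictly concave for small $\varepsilon$.

Divide the stationarity equation for $y_i$ by $\varepsilon^i$, and put $\tilde u_i=u_i/\varepsilon^i$. As $\varepsilon\to0$, the stationarity equations tend coefficientwise to

$$(j+\xi)z_j=1,\qquad y_i-\tilde u_i=\alpha_0-\kappa\xi+\sum_j\alpha_jz_j+1-2^{1-i}-2\sum_{j<i}y_j .$$

For a basis $J$ we set $y_i=0$ for $i\in J$ and $\tilde u_i=0$ for $i\notin J$. The limiting system is then triangular and nonsingular, so the basic solution converges to its solution.

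At a test point take $J=\{i\mid h_i<0\}$. By (5.1), the basic variables $y_i$ and $\tilde u_i$ tend to $|h_i|>0$. For small $\varepsilon$, each test point therefore has its prescribed basis, with all basic variables positive. This persists under a small change of $r$, which makes the problem nondegenerate by Lemma 2.3. There is a breakpoint between any two consecutive test points. Taking $s$ large completes the proof. Q.E.D.

**Corollary 5.2.** Let $n>m\ge1$. The largest number of iterations of Algorithm A on nondegenerate problems with $\delta\le2$ is exactly $2^{m+1}-1$. It is attained with $\operatorname{rank}D=1$.

*Proof.* Combine Theorem 4.4 with the case $\delta=2$ of Theorem 5.1. Q.E.D.

**Remark 5.1.** For $n=m+1$, summing (1.3) over all bases gives a bound of order $m^22^m$. For $\delta=2$, the count (2.3) gives $m2^m+1$. Corollary 5.2 removes the remaining factor of about $m/2$ and shows that nothing more can be removed.

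For $\delta\ge3$ and $n\ge m+\delta-1$, we have proved only that the worst case lies between $\delta(2^m-1)+1$ and $\delta m2^{m-1}+1$. The proof of Lemma 4.3 depends on the plane, and we do not know whether the lower bound remains exact.
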